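# Learning a Gaussian under Realizable Contamination When the Adversary Does Not Know the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the realizable $\varepsilon$-contamination model, each sample is deleted with a probability that is at most $\varepsilon$ and otherwise depends arbitrarily on its value. For fixed $\varepsilon$ and $\delta$, a Gaussian mean in $\mathbb R^d$ can be estimated to error $\delta$ from $O(d)$ samples. Statistical Query (SQ) lower bounds indicate that efficient algorithms need $d^{\tilde\Omega(\varepsilon^2/\delta^2)}$. The hard instances tune the deletion rule to the true mean. We ask what happens if the rule is fixed first and the mean is then perturbed by $\sigma$ standard deviations per direction.

We show that the gap in the exponent of $d$ disappears, for every deletion rule. For fixed $\varepsilon,\delta,\sigma$, a Gaussian with unknown mean and unknown, unperturbed covariance can be learned to total variation distance $\delta$ from $O(d^2)$ samples, in time polynomial in $d$ of absolute degree. With known covariance, $O(d)$ samples suffice. Both orders are optimal even without missing data. The constants are polynomial in $1/\sigma$, so $\sigma=d^{-o(1)}$ costs only a factor $d^{o(1)}$. An SQ lower bound shows that $\sigma=d^{-\Omega(1)}$ does not suffice.

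## 1 Introduction

Records often go missing because of the values they contain, and the remaining records are then a biased sample. If the missingness mechanism is unrestricted, the population cannot be identified. Ma et al. [MVB+24] introduced a model that allows arbitrary dependence on the data but limits its strength.

**Definition 1.1 (Realizable $\varepsilon$-contamination).** A *mechanism* is a measurable function $w:\mathbb R^d\to[1-\varepsilon,1]$. A contaminated sample from a distribution $G$ is obtained by drawing $x\sim G$, revealing it with probability $w(x)$, and returning $\perp$ otherwise. The *visible law* $Q$ is the distribution of a revealed sample.

Gaussians can be estimated consistently in this model. For constant $\varepsilon$ and $G=\mathcal N(\mu,I)$, error $\delta$ requires about $d\,e^{\Theta(1/\delta^2)}$ samples [MVB+24, VPHK26].

Efficient estimation appears to be far more expensive. Diakonikolas, Kane and Pittas [DKP26] and Verchand, Pensia, Haque and Kuditipudi [VPHK26] proved SQ and low-degree lower bounds corresponding to $d^{\tilde\Omega(\varepsilon^2/\delta^2)}$ samples, and gave nearly matching algorithms. The latter paper found a similar gap for covariance estimation. In all these results the exponent of $d$ tends to infinity as $\delta\to0$.

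The hard mechanism of [DKP26] makes many moments of the visible law exactly Gaussian. Arranging these cancellations requires precise knowledge of $\mu$. In missing-data modelling, however, the mechanism and the population are commonly treated as separate unknowns [Rub76]. A person's reluctance to report an income need not be calibrated to the average income. This suggests the following question.

> *Can a single mechanism make estimation hard for a noticeable fraction of the means in a neighborhood, or does hardness require an adversary who knows the mean?*

We formalize the question through smoothed analysis [ST04]. Related work is discussed in Appendix A.

**Definition 1.2 ($\sigma$-smoothed instance).** An adversary chooses a mechanism $w$, a matrix $\Sigma\succ0$ and a vector $\mu_0$. Then $\mu\sim\mathcal N(\mu_0,\sigma^2\Sigma)$ is drawn once. The learner receives contaminated samples from $G=\mathcal N(\mu,\Sigma)$ and is told neither $w$ nor $\mu_0$.

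The adversary thus knows each linear functional of $\mu$ to within about $\sigma$ standard deviations of the data. We assume no smoothness or low-dimensional structure of $w$.

### 1.1 Our Results

We measure the error of an estimate $G'=\mathcal N(\mu',\Sigma')$ by
$$\Delta(G,G')=\|\Sigma^{-1/2}(\mu'-\mu)\|_2+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F .$$
The total variation distance between $G$ and $G'$ is $O(\Delta(G,G'))$.

**Theorem 1.3 (Algorithmic result).** *For all $\varepsilon,\delta\in(0,1)$ there is $\nu=\nu(\varepsilon,\delta)$ such that the following holds. Let $\sigma,\tau\in(0,1)$ and $K=(2/(\sigma\tau))^{\nu}$. There is an algorithm that, given $\varepsilon,\delta,\sigma,\tau$ and any $\sigma$-smoothed instance, outputs a Gaussian $\widehat G$ with $\Delta(G,\widehat G)\le\delta$. It uses*

*(a) $Kd^2$ samples if $\Sigma$ is unknown;*

*(b) $Kd$ samples if $\Sigma=I$ is known.*

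*It succeeds with probability at least $1-\tau$ over $\mu$, the samples and its own coins. Its running time is $K\cdot\mathrm{poly}(d)$, for a polynomial of absolute degree.*

Even for $w\equiv1$, the two tasks need $\Omega(d^2)$ and $\Omega(d)$ samples (see [ABH+20]). These bounds persist under smoothing, because a learner with clean data can simulate the perturbation.

The theorem closes the gap in the dependence on $d$ only. For fixed $\varepsilon$, our proof gives $\nu=\exp\exp(\mathrm{poly}(1/\delta))$ in (a) and $\nu=\exp(\mathrm{poly}(1/\delta))$ in (b).

Our second result shows how much uncertainty is needed. An SQ algorithm [Kea98] chooses functions $q:\mathbb R^d\cup\{\perp\}\to[-1,1]$ and learns their expectations up to an adversarial additive error, called the tolerance.

**Theorem 1.4 (SQ lower bound).** *Let $c>0$ be a small absolute constant. Fix $\varepsilon\in(0,1)$ and $\delta\in(0,c\varepsilon)$. Put $\gamma=\frac1\delta\log\frac1{1-\varepsilon/2}$ and $m=\lfloor c\gamma^2/\log\gamma\rfloor$. Let $d$ be large and $\sigma\in(0,1)$. Suppose an SQ algorithm estimates $\mu$ to error $\delta/2$ with probability $2/3$ on every $\sigma$-smoothed instance with $\Sigma=I$ and $\|\mu_0\|_2\le1$. Then it makes $2^{\Omega(\sqrt d)}$ queries, or a query of tolerance at most*
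$$O_{\varepsilon,\delta}\big(\max(\sigma,d^{-1/8})^{m+1}\big).$$

If $\sigma=d^{-o(1)}$, polynomial time therefore achieves every fixed accuracy for the mean from $d^{1+o(1)}$ samples. If $\sigma=d^{-a}$ for any fixed $a>0$, the SQ exponent is again unbounded as $\delta\to0$.

### 1.2 Our Techniques

**Cumulants as derivatives.** Take coordinates in which $\Sigma=I$, and let $\psi$ be the logarithm of the Gaussian smoothing of $w$. The biases of the visible mean and covariance are $T_1=\nabla\psi(\mu)$ and $T_2=\nabla^2\psi(\mu)$. For $l\ge3$, the tensor $T_l=\nabla^l\psi(\mu)$ is the $l$-th cumulant of $Q$.

The algorithm of [DKP26] estimates tensors of order up to $k\approx1/\delta^2$ and uses them to confine the bias to a small subspace. Estimating these tensors is what costs $d^{\Theta(k)}$ samples. We recover the relevant part of each tensor from the previous one.

**Two obstacles.** Anticoncentration shows that a *fixed* direction that matters at a high order also matters at a low order, for most $\mu$. This is not enough, because the directions the algorithm has missed depend on $\mu$.

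Moreover, for part (a) no bounded number of directions suffices. Suppose $w$ is a function of $x^\top Ax$, where $\|A\|_F=1$ and all eigenvalues of $A$ are tiny. The covariance bias can then contain a constant multiple of $A$, which no low-dimensional projection reveals. The algorithm must find such quadratic features, although the covariance is not perturbed.

**Propagation.** Let $J$ be a matrix-valued function. We prove that at most points, the derivative of $J$ nearly vanishes between the approximate left and right kernels of $J$. The bound does not depend on the size of the matrix.

We apply this to flattenings of $\nabla^l\psi$. If a vector or matrix $A$ nearly annihilates $T_l$, then the contraction of $T_{l+1}$ with $A$ is nearly supported on the directions already found in $T_l$. It is therefore enough to estimate $T_{l+1}$ with all but one or two indices restricted to known directions. This takes $O(d)$ or $O(d^2)$ samples at every order.

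**Certification.** The boundedness of $\psi$ forces $T_1$ and $T_2$ to lie near the span of the features found in the higher cumulants. A search over this span finishes the algorithm.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a tensor and $\|\cdot\|_{\rm op}$ for the operator norm. For a tensor $A$ of order $s$, $T[A]$ is the contraction of $A$ with the first $s$ indices of $T$. We write $\operatorname{Sym}$ for symmetrization. Constants $c,C$ and implied constants may depend on $\varepsilon$. Running times are in the real-arithmetic model, with singular value decompositions.

A tensor $A$ is *$\eta$-null* for $T$ if $\|T[A]\|\le\eta\|A\|$. A subspace $U\subseteq(\mathbb R^d)^{\otimes s}$ *$\eta$-captures* $T$ if every $A\perp U$ is $\eta$-null for $T$.

A *1-product* is a tensor product of unit vectors. A *2-product* is a tensor product of unit-norm matrices, followed by one unit vector if the order is odd. Every 1-product is a 2-product.

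**The visible law.** Put $\Gamma=1/(1-\varepsilon)$. Then
$$\Gamma^{-1}\le dQ/dG\le\Gamma. \tag{1}$$
Let $\mu_Q,\Sigma_Q$ be the mean and covariance of $Q$. Set $T_1=\mu_Q-\mu$ and $T_2=\Sigma_Q-\Sigma$. For $l\ge3$, let $T_l$ be the $l$-th cumulant tensor of $Q$.

*White coordinates* are those obtained by applying $\Sigma^{-1/2}$. In them, define $W(y)=\mathbb E_{z\sim\mathcal N(0,I)}w(y+z)$ and $\psi=\log W$. These functions do not depend on $\mu$. Completing the square gives
$$\log\mathbb E_Q\, e^{\langle\theta,x\rangle}=\langle\theta,\mu\rangle+\tfrac12\|\theta\|^2+\psi(\mu+\theta)-\psi(\mu).$$
Hence $T_l=\nabla^l\psi(\mu)$ for all $l\ge1$.

Define the Hermite tensors by $e^{\langle\theta,z\rangle-\|\theta\|^2/2}=\sum_l\langle \mathrm{He}_l(z),\theta^{\otimes l}\rangle/l!$. Then $\nabla^lW(y)=\mathbb E[w(y+z)\mathrm{He}_l(z)]$ and $\mathbb E\langle S,\mathrm{He}_l(z)\rangle^2\le l!\,\|S\|^2$. Cauchy–Schwarz and Faà di Bruno's formula give, at every point,
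$$\|\nabla^lW\|\le\sqrt{l!},\qquad \|\nabla^l\psi\|\le(\Gamma l^3)^l. \tag{2}$$

**Balanced coordinates.** Coordinates are *balanced* if the spectrum of $\Sigma$ lies in $[1/(2\Gamma),2\Gamma]$. They arise from white coordinates by a linear map $L$ with $\|L\|_{\rm op},\|L^{-1}\|_{\rm op}\le\sqrt{2\Gamma}$.

This map sends $T_l$ to $L^{\otimes l}T_l$ and changes the norms of order-$l$ tensors by a factor of at most $C^l$. Also, $A\perp L^{\otimes s}U$ if and only if $(L^\top)^{\otimes s}A\perp U$, and products map to multiples of products. It therefore suffices to prove Propositions 3.2 and 3.3 in white coordinates. Their parameters absorb the factors $C^l$.

**Fact 2.1 (Mean and covariance).** *In balanced coordinates, $n$ visible samples give estimates with $\mathbb E\|\widehat\mu_Q-\mu_Q\|^2=O(d/n)$ and $\mathbb E\|\widehat\Sigma_Q-\Sigma_Q\|^2=O(d^2/n)$. If $\xi\in(0,1)$ and $n\ge C(d+\log(1/\tau))/\xi^2$, then $\|\widehat\Sigma_Q-\Sigma_Q\|_{\rm op}\le\xi$ with probability $1-\tau$.*

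This is standard [Ver18, §4.7], since $Q$ is subgaussian by (1). Inequality (1) also gives $\Gamma^{-1}\Sigma\preceq\Sigma_Q\preceq\Gamma\Sigma$. Whitening by the empirical covariance of $O(d+\log(1/\tau))$ samples therefore yields balanced coordinates with probability $1-\tau$.

## 3 Efficient Estimation for a Perturbed Mean: Proof of Theorem 1.3

We prove both parts together, with $r=2$ for part (a) and $r=1$ for part (b).

### 3.1 Structural Lemmas

**Lemma 3.1 (Approximate kernels).** *Let $J:\mathbb R^d\to\mathbb R^{p\times q}$ have bounded derivatives of all orders, with $\|\nabla J\|,\|\nabla^2J\|\le B$ and $B\ge1$. Let $\alpha,\tau\in(0,1)$ and $\eta=c\,\alpha^{11}\tau^6B^{-10}$. With probability at least $1-\tau$ over $x\sim\mathcal N(0,I)$, the following holds. For every unit vector $a$ and orthogonal projection $P$ with $\|a^\top J(x)\|\le\eta$ and $\|J(x)P\|_{\rm op}\le\eta$,*
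$$\sum_{i=1}^d\|a^\top\partial_iJ(x)P\|^2<\alpha^2 .$$

*Proof.* Call $x$ *bad* if the conclusion fails. Take independent standard Gaussians $x,y$ and set
$$x_t=x\cos t+y\sin t,\qquad y_t=\tfrac{d}{dt}x_t,\qquad F(t)=J(x_t).$$
For each $t$, the vectors $x_t$ and $y_t$ are independent standard Gaussians. Call $t$ *critical* if there are unit vectors $a,b$ with
$$\|a^\top F(t)\|\le\eta,\qquad\|F(t)b\|\le\eta,\qquad a^\top F'(t)b\ge\alpha/2 .$$
Both badness and criticality are closed conditions.

Suppose $x_t$ is bad, with witnesses $a,P$. Given $x_t$, the variable $Z=\|a^\top F'(t)P\|^2$ is the squared norm of a Gaussian vector. Thus $\mathbb EZ^2\le3(\mathbb EZ)^2$, and $\mathbb EZ\ge\alpha^2$. By Paley–Zygmund, $Z\ge\alpha^2/4$ with probability at least $3/16$. In that case $t$ is critical, with $b$ in the range of $P$. Writing $|\cdot|$ for Lebesgue measure, we get
$$\tfrac3{16}\Pr[x\text{ is bad}]\le\mathbb E\,\big|\{t\in[0,1]:t\text{ is critical}\}\big|. \tag{3}$$

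*The path is regular.* We have $\mathbb E\|F'\|^2\le B^2$ and
$$F''=\nabla^2J(x_t)[y_t\otimes y_t]-\nabla J(x_t)[x_t].$$
Given $x_t$, the matrix $F''$ has mean $\mathcal LJ(x_t)$ and total variance $2\|\nabla^2J(x_t)\|^2$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator. The identity $\mathbb E\|\mathcal LJ\|^2=\mathbb E\|\nabla J\|^2+\mathbb E\|\nabla^2J\|^2$ then gives $\mathbb E\|F''\|^2\le4B^2$.

Put $D^2=80B^2/\tau$. With probability at least $1-\tau/16$, we have $\int_0^1(\|F'\|^2+\|F''\|^2)\,dt\le D^2$. On this event, for $s,t\in[0,1]$,
$$\|F'(t)\|\le2D,\qquad\|F'(t)-F'(s)\|\le D|t-s|^{1/2}. \tag{4}$$

*A regular path has few critical times.* Assume (4) and set
$$M=\lfloor(8D/\alpha)^2\rfloor+1,\qquad\theta=1/\lceil(8MD/\alpha)^2\rceil,\qquad\rho=16M\eta/\alpha .$$
Suppose an interval of length $\theta$ contains critical times $t_1,\dots,t_M$ at mutual distances at least $\rho$, with witnesses $a_i,b_i$. Let $X=F'(t_1)$.

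For $i\ne j$ we have $|a_i^\top(F(t_i)-F(t_j))b_j|\le2\eta$. By (4), the difference quotient of $F$ between $t_i$ and $t_j$ is within $D\sqrt\theta$ of $X$. Therefore
$$|a_i^\top Xb_j|\le2\eta/\rho+D\sqrt\theta\le\frac{\alpha}{4M}\quad(i\ne j),\qquad a_i^\top Xb_i\ge\frac\alpha2-\frac\alpha{4M}.$$
All singular values of the $M\times M$ matrix $H=(a_i^\top Xb_j)$ are thus at least $\alpha/4$.

Take QR factorizations $[a_1\cdots a_M]=O_1R_1$ and $[b_1\cdots b_M]=O_2R_2$. The columns are unit vectors, so $|\det R_1|,|\det R_2|\le1$. By the AM–GM inequality for squared singular values,
$$(\alpha/4)^M\le|\det H|\le|\det(O_1^\top XO_2)|\le\big(\|X\|/\sqrt M\big)^M\le\big(2D/\sqrt M\big)^M .$$
This contradicts the choice of $M$.

The critical times in an interval of length $\theta$ are therefore covered by $M$ intervals of length $2\rho$. Their total measure in $[0,1]$ is at most $2M\rho/\theta=O(\eta D^{10}/\alpha^{11})$, which is at most $\tau/16$ for small $c$. The right side of (3) is then at most $\tau/8$. ∎

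The next proposition is the only place where the algorithm's analysis uses the randomness of $\mu$.

**Proposition 3.2 (Propagation).** *Let $2\le l<k$, let $\alpha,\tau\in(0,1)$, and put $\eta=(\alpha\sigma\tau k^{-k})^C$. With probability at least $1-\tau$ over $\mu$, the following holds simultaneously in all balanced coordinates.*

*Let $V\subseteq\mathbb R^d$ be any subspace that $\eta$-captures $T_l$. Let $A$ be any unit tensor of order $s\in\{1,2\}$, with $s<l$, that is $\eta$-null for $T_l$. Then*
$$\operatorname{dist}\big(T_{l+1}[A],\,V^{\otimes(l+1-s)}\big)\le\alpha .$$

*Proof.* Work in white coordinates and fix $s$. Let $J(x)$ be the $d^s\times d^{l-s}$ flattening of $\nabla^l\psi(\mu_0+\sigma x)$. By (2), $J$ and its first two derivatives have norm at most $B=k^{O(k)}$.

At the point $x$ with $\mu=\mu_0+\sigma x$, view the symmetric tensor $S=T_{l+1}[A]$ as a $d\times d^{l-s}$ matrix. Its rows are $\sigma^{-1}A^\top\partial_iJ(x)$.

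Apply Lemma 3.1 twice, each time with failure probability $\tau/4$. The first application has accuracy $\sigma\alpha_1$, where $\alpha_1=\alpha/(2l)$, and gives a threshold $\eta'$. The second has accuracy $\sigma\alpha_2$, where $\alpha_2=\alpha_1\eta'/B$, and gives a threshold $\eta''\le\eta'$. For large $C$ we have $\eta\le\eta''$.

Let $P_1$ project onto the orthogonal complement of the right singular vectors of $J(x)$ with singular value above $\eta'$. Then $I-P_1$ has rank at most $(B/\eta')^2$. The first application gives $\|SP_1\|\le\alpha_1$.

For a unit vector $u\perp V$, let $P_2=uu^\top\otimes I$. Then $\|J(x)P_2\|_{\rm op}\le\|T_l[u]\|\le\eta$. The second application and the symmetry of $S$ give $\|u^\top S\|=\|SP_2\|\le\alpha_2$.

Let $\Pi$ project onto $V$. We have shown that $\|(I-\Pi)S\|_{\rm op}\le\alpha_2$. Hence
$$\|(I-\Pi)S\|\le\|SP_1\|+\|(I-\Pi)S(I-P_1)\|\le\alpha_1+(B/\eta')\alpha_2=\alpha/l .$$
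By symmetry, the same bound holds for each index of $S$. Projecting its at most $l$ indices onto $V$ one at a time changes $S$ by at most $\alpha$. A union bound over $s$ completes the proof. ∎

The following result holds for every $\mu$. It says that features which explain the higher cumulants also explain the bias. Its proof is in Appendix B.1.

**Proposition 3.3 (Certification).** *For $\beta\in(0,1/2)$ there are $k$ and $\alpha=k^{-O(k)}$ with the property below. One can take $k=O(\beta^{-2})$ if $r=1$, and $k=\exp(\mathrm{poly}(1/\beta))$ if $r=2$.*

*Work in balanced coordinates. Let $V\subseteq\mathbb R^d$ be a subspace and, if $r=2$, let $\mathcal A\supseteq V\otimes V$ be a subspace of matrices. Suppose $|\langle T_l,X\rangle|\le\alpha$ for all $3\le l\le k$ and all $r$-products $X$ of either of these forms:*

- *$X=u\otimes X'$ with $u\perp V$;*
- *if $r=2$, $X=A\otimes X'$ with $A\perp\mathcal A$.*

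*Then $\operatorname{dist}(T_1,V)\le\beta$ and, if $r=2$, $\operatorname{dist}(T_2,\mathcal A)\le\beta$.*

### 3.2 Algorithm Description

Let $\beta=c\delta^2$ and take $k,\alpha$ from Proposition 3.3. By (2), some $B=k^{O(k)}$ bounds $\|T_1\|,\dots,\|T_k\|$ in balanced coordinates.

Set $\eta_k=\alpha/(4k)$. For $l=k-1,\dots,r+1$, let $\eta_l$ be the threshold of Proposition 3.2 for accuracy $\eta_{l+1}/2$ and failure probability $\tau/(2k)$. Let $\eta=\eta_{r+1}$, the smallest of these numbers.

The algorithm grows a space $U^{(1)}$ of vectors and, if $r=2$, a space $U^{(2)}$ of matrices. It ignores the symbols $\perp$. Every estimate marked with a hat uses a fresh batch of $n$ visible samples. The estimates $\widehat T_l$ are defined in Lemma 3.4.

**Algorithm 1**

1. **Precondition.** If $r=2$, whiten by the empirical covariance.
2. **Start.**
   - If $r=1$, let $U^{(1)}_2$ be spanned by the eigenvectors of $\widehat\Sigma_Q-I$ whose eigenvalues exceed $2\eta/3$ in absolute value.
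   - If $r=2$, let $\widehat J_1,\widehat J_2$ be the $d\times d^2$ flattenings of two estimates of $T_3$. Let $U^{(1)}_3$ be spanned by the right singular vectors of $\widehat J_1\widehat J_2^\top$ with singular value above $\eta^2/8$. Let $U^{(2)}_3=\{\widehat T_3[v]:v\in U^{(1)}_3\}$.
3. **Grow.** For $l=r+1,\dots,k-1$ and $1\le s\le r$, set
$$U^{(s)}_{l+1}=U^{(s)}_l+\big\{\widehat T_{l+1}[X]:X\in(U^{(1)}_l)^{\otimes(l+1-s)}\big\}.$$
4. **Project.** For $3\le l\le k$, let $\widetilde T_l$ be the orthogonal projection of $\widehat T_l$ onto
$$\mathcal U_l=(U_k^{(r)})^{\otimes\lfloor l/r\rfloor}\otimes(U^{(1)}_k)^{\otimes(l\bmod r)}.$$
5. **Prune.** Let $V$ be spanned by the left singular vectors, with singular value above $\alpha/2$, of the $d\times d^{l-1}$ flattenings of all the $\widetilde T_l$. If $r=2$, define $\mathcal A$ in the same way from the $d^2\times d^{l-2}$ flattenings, and add $V\otimes V$ to it.
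6. **List.** Let $v$ and $Y$ range over $\beta$-nets of the radius-$B$ balls in $V$ and $\mathcal A$. If $r=1$, list the Gaussians $\mathcal N(\widehat\mu_Q-v,I)$. If $r=2$, list the Gaussians $\mathcal N(\widehat\mu_Q-v,\widehat\Sigma_Q-\operatorname{Sym}Y)$ with positive definite covariance.
7. **Select.** Choose from the list by Lemma 3.5 and undo Step 1.

### 3.3 Useful Subroutines

Both lemmas are proved in Appendix B.2.

**Lemma 3.4 (Cumulant estimation).** *Let $3\le l\le n$ and work in balanced coordinates. From $n$ visible samples one can form a symmetric tensor $\widehat T_l$, stored as the real part of a sum of at most $n$ rank-one tensors, such that*
$$\mathbb E\langle\widehat T_l-T_l,S\rangle^2\le l^{O(l)}\|S\|^2/n\qquad\text{for every fixed tensor }S.$$

**Lemma 3.5 (Selection).** *Let $\beta\le c$. Suppose a list of $M$ Gaussians contains some $G_1$ with $\Delta(G,G_1)\le\beta$. Using $n'=e^{O(1/\beta)}\log(2M/\tau)$ visible samples and time $\mathrm{poly}(n',M,d)$, one can find with probability $1-\tau$ a member $G_j$ with $\Delta(G,G_j)=O(\sqrt\beta)$.*

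### 3.4 Proof of Correctness

With probability at least $1-\tau/2$, the mean $\mu$ satisfies Proposition 3.2 at all the orders used. Fix such a $\mu$. The proposition covers all subspaces and all balanced coordinates, so it applies to those chosen from the data.

**Sampling errors.** Put $N_0=CB^4/\eta^4$ and $N=N_0^{(k+1)^k}$, and take
$$n=\big\lceil k^{Ck}N^kd^r/(\tau\eta^4)\big\rceil .$$
We require the following events.

- (i) The coordinates after Step 1 are balanced.
- (ii) In Step 2, $\|\widehat\Sigma_Q-\Sigma_Q\|_{\rm op}\le\eta/3$ if $r=1$, and $\|\widehat J_1\widehat J_2^\top-JJ^\top\|\le\eta^2/8$ if $r=2$. Here $J$ is the flattening of $T_3$.
- (iii) For every other cumulant estimate, the projection of $\widehat T-T$ onto the space where it is used has norm at most $\eta/2$. These spaces are $U_3^{(1)}\otimes(\mathbb R^d)^{\otimes2}$ in Step 2 (if $r=2$), $(U_l^{(1)})^{\otimes(l+1-s)}\otimes(\mathbb R^d)^{\otimes s}$ in Step 3, and $\mathcal U_l$ in Step 4.
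- (iv) The estimates in Step 6 have error at most $\beta$ in the norm $\|\cdot\|$.

Fact 2.1 handles (i), (iv) and the case $r=1$ of (ii).

For $r=2$, apply Lemma 3.4 entry by entry. For every fixed $d\times d^2$ matrix $Z$, this gives $\mathbb E\|(\widehat J_1-J)Z^\top\|^2=O(d\|Z\|^2/n)$. It also gives $\mathbb E\|\widehat J_2\|^2=O(1+d^3/n)$. Since
$$\widehat J_1\widehat J_2^\top-JJ^\top=(\widehat J_1-J)\widehat J_2^\top+J(\widehat J_2-J)^\top,$$
the expected squared error in (ii) is $O(d/n+d^4/n^2)$.

Given (ii), the spaces of Step 2 have dimension at most $N_0$. For $r=1$ this follows from Weyl's inequality and $\|T_2\|\le B$. For $r=2$ it follows from $\|\widehat J_1\widehat J_2^\top\|\le B^2+1$. Each round of Step 3 turns a dimension bound $D\ge2$ into at most $D+D^k\le D^{k+1}$. So all the spaces $U_l^{(s)}$ have dimension at most $N$.

Each space in (iii) therefore has dimension at most $N^kd^r$, and it is fixed before its batch is drawn. Summing Lemma 3.4 over an orthonormal basis bounds the expected squared error by $k^{O(k)}N^kd^r/n$.

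By Markov's inequality and a union bound over $O(k)$ estimates, (i)–(iv) hold with probability at least $1-\tau/4$. We assume them from now on.

**Claim 3.6.** *For $r+1\le l\le k$ and $s\le r$, the space $U_l^{(s)}$ $\eta_l$-captures $T_l$.*

*Proof.* Consider first $l=r+1$. If $r=1$ and $u\perp U_2^{(1)}$ is a unit vector, then $\|T_2u\|\le2\eta/3+\eta/3=\eta$.

If $r=2$ and $u\perp U_3^{(1)}$ is a unit vector, then $\|T_3[u]\|^2=u^\top JJ^\top u\le\eta^2/4$. Now let $A\perp U_3^{(2)}$ be a unit matrix. By the bound just proved, the component of the vector $T_3[A]$ orthogonal to $U_3^{(1)}$ has norm at most $\eta/2$. Its component in $U_3^{(1)}$ has norm at most $\eta/2$ by (iii), because that component of $\widehat T_3[A]$ is zero.

For the inductive step, let $A\perp U^{(s)}_{l+1}$ be a unit tensor and put $\mathcal S=(U_l^{(1)})^{\otimes(l+1-s)}$. By induction, $A$ is $\eta_l$-null for $T_l$, and $U_l^{(1)}$ $\eta_l$-captures $T_l$. Proposition 3.2 gives $\operatorname{dist}(T_{l+1}[A],\mathcal S)\le\eta_{l+1}/2$.

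By Step 3, $\widehat T_{l+1}[A]\perp\mathcal S$. By (iii), the projection of $T_{l+1}[A]$ onto $\mathcal S$ then has norm at most $\eta/2$. Hence $\|T_{l+1}[A]\|\le\eta_{l+1}$. ∎

**Error analysis.** Let $X$ be an $r$-product of order $3\le l\le k$, and let $\bar X$ be its projection onto $\mathcal U_l$. Projecting the factors one at a time writes $X-\bar X$ as a sum of at most $k$ tensor products. In each of them, all factors have norm at most one and one factor is orthogonal to $U_k^{(s)}\supseteq U_l^{(s)}$ for some $s$.

Claim 3.6 and the symmetry of $T_l$ give $|\langle T_l,X-\bar X\rangle|\le k\eta_k=\alpha/4$. Together with (iii), this yields
$$|\langle T_l-\widetilde T_l,X\rangle|\le\alpha/2 .$$

If $X$ has one of the forms in Proposition 3.3, then Step 5 ensures $|\langle\widetilde T_l,X\rangle|\le\alpha/2$. So that proposition applies. Since $\mu=\mu_Q-T_1$ and $\Sigma=\Sigma_Q-T_2$, the list contains some $G_1$ with $\Delta(G,G_1)=O(\beta)$. Lemma 3.5, with failure probability $\tau/8$, then returns a Gaussian with error $O(\sqrt\beta)\le\delta$.

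**Complexity.** The recursion for $\eta_l$ gives $1/\eta,\,N^k\le(2/(\sigma\tau))^{k^{O(k)}}$. Since $\|\widetilde T_l\|\le B+1$, the spaces $V$ and $\mathcal A$ have dimension $k^{O(k)}$. The list therefore has size $\exp(k^{O(k)})$, independently of $d$, $\sigma$ and $\tau$.

The algorithm needs $O(kn)$ visible samples in total. By Markov's inequality, $O(kn/\tau)$ draws provide them with probability $1-\tau/8$. It aborts if it runs out of samples or exceeds the dimension bounds.

No tensor with $d^l$ entries is ever written out. Each $\widehat T_l$ is only contracted with products of basis elements. Each $\widetilde T_l$ is stored as a combination of at most $N^k$ such products. Step 5 needs only the $d\times d$ and $d^2\times d^2$ Gram matrices of the flattenings.

The running time is thus $\mathrm{poly}(n,d)\exp(k^{O(k)})$. Theorem 1.3 follows with $\nu=k^{O(k)}$. ∎

## 4 Statistical Query Lower Bound: Proof of Theorem 1.4

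We start from the construction of Diakonikolas, Kane and Pittas.

**Fact 4.1 ([DKP26, Proposition 3.1]).** *For $\varepsilon,\delta,m$ as in Theorem 1.4, there is a mechanism $w_1:\mathbb R\to[1-\varepsilon,1]$ under which the visible law of $\mathcal N(\delta,1)$ has the same first $m$ moments as $\mathcal N(0,1)$.*

A small shift disturbs these moments only slightly, which is enough for the correlation argument of [FGR+13, DKS17]. In this section constants may depend on $\varepsilon$ and $\delta$.

**The instances.** Let $\mathcal V$ be a set of $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. For uniformly random $v\in\mathcal V$, the adversary chooses $w(x)=w_1(\langle v,x\rangle)$ and $\mu_0=\delta v$. Thus $\mu=\delta v+\sigma g$, where $g$ is an independent standard Gaussian.

Fix $g$ and let $G_0=\mathcal N(\sigma g,I)$. Call $v$ *typical* if $s_v=\sigma\langle v,g\rangle$ satisfies $|s_v|\le3\sigma$.

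Let $\phi$ be the standard normal density and $W_1=w_1*\phi$. Under the visible law $Q_v$, the vector $x-\sigma g$ is standard Gaussian on $v^\perp$. Its independent component along $v$ has density $A_{s_v}$, where
$$A_s(z)=w_1(z+s)\,\phi(z-\delta)/W_1(\delta+s).$$

**Correlations.** Put $\Phi(t)=e^{\delta t}W_1(\delta+t)$. Then
$$\mathbb E_{z\sim A_s}e^{tz-t^2/2}=\Phi(s+t)/\Phi(s).$$
The normalized Hermite coefficients of $A_s/\phi$ are therefore $a_j(s)=\Phi^{(j)}(s)/(\sqrt{j!}\,\Phi(s))$.

Fact 4.1 says that $\Phi^{(j)}(0)=0$ for $1\le j\le m$. By Taylor's theorem, $|a_j(s)|\le C\sigma^{m+1-j}$ for these $j$ and $|s|\le3\sigma$. Also $\sum_ja_j(s)^2\le\Gamma^2e^{\delta^2}$.

Let $\lambda=\max(\sigma,d^{-1/8})$ and $f_v=dQ_v/dG_0-1$. For distinct typical $v,v'$, we get $\mathbb E_{G_0}f_v^2\le C$ and
$$|\mathbb E_{G_0}f_vf_{v'}|=\Big|\sum_{j\ge1}a_j(s_v)a_j(s_{v'})\langle v,v'\rangle^j\Big|\le C\lambda^{2m+2}=:\zeta^2/2 .$$

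Fix a query $q$, and suppose that $M$ typical vectors satisfy $|\mathbb E_{Q_v}q-\mathbb E_{G_0}q|>\zeta$. Applying Cauchy–Schwarz to $q$ and a signed sum of the corresponding $f_v$ gives $M^2\zeta^2\le CM+M^2\zeta^2/2$. Thus $M\le2C/\zeta^2$.

**The oracle.** Suppose the algorithm makes at most $R$ queries, all of tolerance at least $3\zeta$. Round the probability that a sample is visible down to a multiple $p$ of $\zeta$. The oracle answers
$$p\,\mathbb E_{G_0}q+(1-p)\,q(\perp)$$
whenever this answer is legal. For each query, it is legal for all but $2C/\zeta^2$ typical vectors.

Fix the algorithm's coins. Each of the at most $1+1/\zeta$ values of $p$ determines one transcript of such answers, and one output. The possible means are more than $\delta$ apart, so each output is correct for at most one $v$. The algorithm therefore succeeds for at most $(1+1/\zeta)(1+2CR/\zeta^2)$ typical vectors.

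We have $1/\zeta\le d^{O(1)}$. Over the choice of $g$, the vector $v$ is typical with probability above $0.99$. The success probability is thus at most $0.01+(R+1)d^{O(1)}/|\mathcal V|$, which forces $R=2^{\Omega(\sqrt d)}$. ∎

## 5 Conclusions

Under realizable contamination, an accuracy-dependent exponent of $d$ requires a mechanism that is tuned to the mean with polynomially small error. Against any fixed mechanism, most means in every neighborhood of constant scale allow efficient learning of the whole Gaussian, with the dimension dependence of clean data.

Two questions remain open. The first is whether, for constant $\sigma$, an efficient algorithm attains the statistical bound $d\,e^{O(1/\delta^2)}$. Our proof loses a polynomial at every cumulant order, and these losses compound. The second is whether perturbing the mean also removes the barrier for unknown truncation sets [DKPZ24]. Our certification and selection steps both use the lower bound on $w$.

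## Appendix

## A Additional Discussion of Related Work

**Realizable contamination and truncation.** The closest works are [DKP26, VPHK26]. Their guarantees hold for every mean, with an exponent of $d$ that depends on the accuracy. The plan of flattening tensors, keeping the large singular directions and searching their span is taken from [DKP26]. Lemma B.1 below is a cumulant counterpart of their structural result. Optimal sample complexity is known for specific selection rules, such as halfspace truncation [LSSW26].

**Smoothed learning.** Kalai, Samorodnitsky and Teng [KST09] showed that perturbing a product distribution on the cube lets one find large Fourier coefficients one variable at a time. There the coordinates provide a fixed basis. Cornacchia, Mikulincer and Mossel [CMM25] showed that a random shift gives a Gaussian single-index function a non-negligible first Hermite coefficient. The principle that a random shift exposes high-order structure comes from this line of work. In our setting there are no labels, the Gaussian itself is unknown, and the relevant features include full-rank quadratic forms.

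**Techniques.** Growing a subspace from conditional moments is used for multi-index models in [DIKZ25, DLB25]. Lemma 3.1 is related to Kane's results that Gaussian polynomials are rarely much smaller than their derivatives [Kan11, Kan12], and it uses the same rotation $x\cos t+y\sin t$. Lemma B.2 exploits the nearly Gaussian behavior of quadratic forms with small eigenvalues, which is also central to [DS14]. Lemma 3.4 uses Good's cumulant formula [Goo75]. Lemma 3.5 is a multiplicative variant of minimum-distance selection [DL01].

## B Omitted Details from Section 3

### B.1 Proof of Proposition 3.3

We work in white coordinates. We treat linear features first, then quadratic features with small eigenvalues, and then combine the two.

**Lemma B.1.** *Let $\beta\in(0,1/2)$, $k=\lceil C\beta^{-2}\rceil$ and $\alpha=k^{-Ck}$. Let $u$ be a unit vector with $|\langle T_l,u\otimes a^{\otimes(l-1)}\rangle|\le\alpha$ for all unit $a$ and $3\le l\le k$. Then $|\langle T_1,u\rangle|\le\beta$ and $\|T_2u\|\le\beta$.*

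*Proof.* Let $R=(\Gamma+1)/\beta$. Fix a unit vector $a$ and define
$$f(t)=\partial_u\psi(\mu+ta)-\langle T_1,u\rangle-t\,u^\top T_2a .$$
Then $f(0)=f'(0)=0$, and $|f^{(j)}(0)|\le\alpha$ for $2\le j<k$. Consider
$$h(t)=W(\mu+ta)f(t)=\partial_uW(\mu+ta)-\big(\langle T_1,u\rangle+t\,u^\top T_2a\big)W(\mu+ta).$$

By (2) and the second expression, $h$ equals its Taylor series $\sum_jh_jt^j$ on $\mathbb R$, and $|h_j|=O((j+1)/\sqrt{j!})$. By the first expression, $|h_j|\le3\alpha$ for $j<k$. For $|t|\le R$, our choice of $k$ and $\alpha$ gives
$$|h(t)|\le3\alpha kR^k+O\Big(\sum_{j\ge k}(j+1)(eR^2/j)^{j/2}\Big)\le\frac1{\Gamma R}.$$
Since $W\ge1/\Gamma$, we have $|f|\le1/R$ on $[-R,R]$.

Comparing $f(R)$ with $f(-R)$ and using $\|\nabla\psi\|\le\Gamma$ gives $2R|u^\top T_2a|\le2\Gamma+2$. As $a$ is arbitrary, $\|T_2u\|\le\beta$.

Finally, take $a=u$ and integrate $f$ over $[-R,R]$. The function $\psi$ takes values in $[-\log\Gamma,0]$, so $2R|\langle T_1,u\rangle|\le\log\Gamma+2$. ∎

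**Lemma B.2.** *Let $\beta\in(0,1/2)$, $k=\lceil C\beta^{-2}\rceil$ and $\rho=k^{-Ck}$. Let $A$ be a symmetric matrix with $\|A\|\le1$ and $\|A\|_{\rm op}\le\rho$. If $|\langle T_{2j},A^{\otimes j}\rangle|\le\rho$ for $2\le j\le k$, then $|\langle T_2,A\rangle|\le\beta$.*

*Proof.* Let $b=\langle T_2,A\rangle$ and $R=\log(\Gamma+1)/\beta$. Then $|b|=O(1)$ and $2R\le1/(4\rho)$. For $|t|\le2R$, define
$$h(t)=\mathbb E_{x\sim\mathcal N(\mu,I+2tA)}[w(x)]\,/\,W(\mu)\le\Gamma .$$
We will show that $h(t)$ is close to $e^{bt}$ at $t=\pm R$.

The density of $\mathcal N(0,I+2tA)$ with respect to $\mathcal N(0,I)$ has the orthogonal expansion $\sum_jt^j\langle A^{\otimes j},\mathrm{He}_{2j}\rangle/j!$. Its squared $L^2$ norm is $\det(I-4t^2A^2)^{-1/2}\le e^{4t^2}$. Hence $h(t)=\sum_jh_jt^j$, where
$$h_j=\frac{\langle\nabla^{2j}W(\mu),A^{\otimes j}\rangle}{j!\,W(\mu)},\qquad|h_j|(2R)^j\le\Gamma e^{8R^2}. \tag{5}$$

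Let $j\le k$. Since $W=e^\psi$, Faà di Bruno's formula gives
$$j!\,h_j=\sum_\pi\Big\langle\bigotimes_{I\in\pi}T_{|I|},\,A^{\otimes j}\Big\rangle .$$
The sum is over partitions $\pi$ of $\{1,\dots,2j\}$. The tensor $T_{|I|}$ occupies the indices in $I$, and the copies of $A$ occupy the pairs $\{2i-1,2i\}$. There are three kinds of terms.

- The partition into these pairs contributes $b^j$.
- Any other partition that splits no pair contributes a product of numbers $\langle T_{2i},A^{\otimes i}\rangle$, at least one of which has $i\ge2$. By the hypothesis and (2), this product is at most $\rho k^{O(k)}$ in absolute value.
- Suppose $\pi$ splits some pair. Contract each unsplit copy of $A$ into its block, which does not increase the block's norm. Absorb each split copy into one of its two blocks, which multiplies that block's norm by at most $\rho$. Every remaining index joins two different blocks. By repeated Cauchy–Schwarz, the contraction is at most the product of the blocks' norms, and so at most $\rho k^{O(k)}$.

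Thus $|h_j-b^j/j!|\le\rho k^{O(k)}$ for $j\le k$. Bounding the tail of $h$ by (5), we get for $t=\pm R$
$$|h(t)-e^{bt}|\le\rho k^{O(k)}+2^{-k}\big(\Gamma e^{8R^2}+e^{2|b|R}\big)\le1 .$$
Therefore $e^{|b|R}\le\Gamma+1$, which means $|b|\le\beta$. ∎

*Proof of Proposition 3.3.* For $r=1$, apply Lemma B.1 to every unit vector $u\perp V$.

For $r=2$, let $k_0,\rho$ be the parameters of Lemma B.2 for accuracy $\beta/4$. Let $k_1,\alpha_1$ be those of Lemma B.1 for accuracy $\beta\rho/8$. Take $k=\max(2k_0,k_1)$ and $\alpha=\min(\alpha_1,\rho^2/3)$. Lemma B.1 gives $\operatorname{dist}(T_1,V)\le\beta$ and
$$\|T_2u\|\le\beta\rho/8\qquad\text{for all unit }u\perp V. \tag{6}$$

It remains to bound $\langle T_2,A\rangle$ for a unit matrix $A\perp\mathcal A$. Let $\Pi$ project onto $V$, and let $P=I-\Pi$. Since $\mathcal A\supseteq V\otimes V$, we have $\Pi A\Pi=0$. So $Y=PA+PA^\top\Pi$ has the same symmetric part as $A$. Its range lies in $V^\perp$, and $\|Y\|\le2$.

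Split the singular value decomposition as $Y=Y_1+Y_2$, where $Y_1$ contains the singular values above $\rho$. Then $Y_1=\sum_is_i\,u_i\otimes a_i$, with $u_i\perp V$ and $\sum_is_i\le4/\rho$.

The matrix $Z=\frac12\operatorname{Sym}Y_2=\frac12\operatorname{Sym}(A-Y_1)$ has $\|Z\|\le1$ and $\|Z\|_{\rm op}\le\rho$. For $2\le j\le k_0$, the hypothesis gives
$$|\langle T_{2j},Z^{\otimes j}\rangle|=\tfrac12\big|\langle T_{2j},(A-Y_1)\otimes Z^{\otimes(j-1)}\rangle\big|\le\tfrac12(1+4/\rho)\alpha\le\rho .$$

By Lemma B.2, $|\langle T_2,Z\rangle|\le\beta/4$. By (6), $|\langle T_2,Y_1\rangle|\le\beta/2$. Hence $|\langle T_2,A\rangle|=|\langle T_2,Y_1+2Z\rangle|\le\beta$. ∎

### B.2 Proofs for the Subroutines

*Proof of Lemma 3.4.* Let $\omega$ be a primitive $l$-th root of unity. For independent $x_1,\dots,x_l\sim Q$, put $Y=\sum_j\omega^jx_j$. The order-$i$ cumulant of $Y$ is $\sum_j\omega^{ij}$ times that of $Q$. It vanishes for $1\le i<l$ and equals $lT_l$ for $i=l$. Thus $\mathbb E\,Y^{\otimes l}=lT_l$. Let $\widehat T_l$ be the average of $\operatorname{Re}Y^{\otimes l}/l$ over $\lfloor n/l\rfloor$ disjoint groups of samples.

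If the $x_j$ were drawn from $G$, then $Y$ would be a centered complex Gaussian with $\mathbb E\,YY^*=l\Sigma$. Because $l\ge3$, it would also have $\mathbb E\,YY^\top=0$. Wick's formula would then give
$$\mathbb E|\langle S,Y^{\otimes l}\rangle|^2\le l!\,(2\Gamma l)^l\|S\|^2 .$$
By (1), replacing $G$ with $Q$ costs a factor of at most $\Gamma^l$. Averaging over the groups proves the lemma. ∎

*Proof of Lemma 3.5.* We identify Gaussians with their densities. Consider two of them in coordinates where $H=\mathcal N(0,I)$ and $H'=\mathcal N(v,S)$. The quadratic polynomial $p=\log(H'/H)$ has
$$s^2:=\operatorname{Var}_Hp=\tfrac12\|I-S^{-1}\|^2+\|S^{-1}v\|^2 .$$
Suppose that $s$ or $\Delta(H,H')$ is below a small absolute constant. Then $s$, $\Delta(H,H')$ and $\Delta(H',H)$ agree up to constant factors, and $|\mathbb E_Hp|=\mathrm{KL}(H\|H')=O(s^2)$.

We need a lower bound on the tails of $p$. For independent $x,y\sim H$,
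$$p\big(\tfrac{x+y}{\sqrt2}\big)-p\big(\tfrac{x-y}{\sqrt2}\big)=\sqrt2\,\langle y,\nabla p(x/\sqrt2)\rangle,\qquad\mathbb E\|\nabla p(x/\sqrt2)\|^2=s^2 .$$
By Paley–Zygmund, this gradient has norm at least $s/2$ with probability at least $3/16$. So for every $\lambda>0$,
$$\Pr_H[\,|p|\ge\lambda\,]\ge\tfrac3{32}\Pr_{z\sim\mathcal N(0,1)}\big[\,|z|\ge2\sqrt2\,\lambda/s\,\big]. \tag{7}$$

The polynomial $\log(G/G_1)$ has $L^2$ norm $O(\beta)$ under both $G$ and $G_1$. By the hypercontractive tail bound [OD14, Chapters 9 and 11], its absolute value exceeds $\log2$ with probability at most $\xi=e^{-c/\beta}$ under either law. Put $\Lambda=2\Gamma$. By (1), every event $\mathcal E$ then satisfies
$$Q(\mathcal E)\le\Lambda(G_1(\mathcal E)+\xi),\qquad G_1(\mathcal E)\le\Lambda(Q(\mathcal E)+\xi). \tag{8}$$

Let $\mathcal E_{ij}=\{x:G_i(x)\ge2\Lambda^2G_j(x)\}$. By sampling, estimate the probabilities of all these events to error $\xi$, under $Q$ and under each listed Gaussian. Hoeffding's inequality gives the stated sample size.

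Accept $G_i$ if, for all these events $\mathcal E$,
$$\widehat Q(\mathcal E)\le\Lambda(\widehat G_i(\mathcal E)+3\xi)\qquad\text{and}\qquad\widehat G_i(\mathcal E)\le\Lambda(\widehat Q(\mathcal E)+3\xi).$$
Return any accepted candidate. By (8), $G_1$ is accepted.

If $G_i$ and $G_j$ are both accepted, then
$$G_i(\mathcal E_{ij})\le\Lambda^2\big(G_j(\mathcal E_{ij})+8\xi\big)\le\tfrac12G_i(\mathcal E_{ij})+8\Lambda^2\xi .$$
So $G_i(\mathcal E_{ij})\le16\Lambda^2\xi$. For the returned $G_j$, it follows that
$$\Pr_{G_1}\big[\,|\log(G_j/G_1)|\ge\log(2\Lambda^2)\,\big]\le G_1(\mathcal E_{1j})+G_j(\mathcal E_{j1})\le32\Lambda^2\xi .$$

Now (7), with $H=G_1$ and $H'=G_j$, forces $s=O(1/\sqrt{\log(1/\xi)})=O(\sqrt\beta)$. Thus $\Delta(G_1,G_j)=O(\sqrt\beta)$. Since $\Delta(G,G_1)\le\beta$, we conclude that $\Delta(G,G_j)=O(\sqrt\beta)$. ∎
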